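\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sys}{\mathbf{S}}
\newcommand{\Init}{\mathbf{M}}
\newcommand{\Sim}{\mathit{Sim}}

\begin{document}

\title{Abstraction of Dining Cryptographers-based Protocols with Pseudorandom Keys:\\ Nested Knowledge for Polynomially Bounded Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Al-Bataineh and van der Meyden showed that rounds of the Dining Cryptographers protocol with fresh random keys can be replaced by a trusted third party without changing nested knowledge. They left the computational setting open. This paper extends their theorem to pseudorandom keys and polynomially many rounds, for a fixed set of agents who follow the protocol. Knowledge is interpreted by a new S5 semantics for polynomial-size observers, which agrees with the usual one on fixed finite models. The abstraction is proved to be an exact bisimulation, preserving nested knowledge, common knowledge and probabilistic belief for all coalitions that do not disconnect the key sharing graph. More generally, a necessary and sufficient condition is given for a key distribution scheme to make the abstraction sound for all programs. In particular, a scheme that is sound for individual agents and has pads longer than its randomness exists if and only if (non-uniform) one-way functions exist.
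\end{abstract}

\section{Introduction}

An abstraction theorem lets us verify a simple program and draw conclusions about a complicated one. Its value depends on how close the complicated program is to the one that is actually run. For security protocols there is often a gap at this point: the theorem assumes perfect cryptography, while the implementation is secure only against efficient observers.

Chaum's Dining Cryptographers protocol \cite{chaum} is an example. Al-Bataineh and van der Meyden \cite[Theorem 2]{AM} proved that replacing each round of the protocol in a larger program by a trusted third party yields a bisimilar Kripke structure. All formulas of the logic of knowledge are therefore preserved, however deeply nested. Their theorem needs a fresh, truly random, privately transmitted key for every edge of the key sharing graph in every round. A practical alternative, already suggested by Chaum, is to expand short seeds with a pseudorandom generator. With such keys the theorem is false, since an agent in an ordinary Kripke structure can in effect try every seed. Reconciling epistemic abstraction with computational security is posed as an open problem in \cite[Section 12]{AM}.

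Our contribution is a solution for agents who follow the protocol. With any family of probabilistic systems indexed by a security parameter we associate a single Kripke structure, which describes the knowledge of polynomial-size observers. Its relations are equivalence relations, and its definition mentions no particular primitive or abstraction. We prove that cryptographic simulation, although it is approximate and treats one observer at a time, gives an exact bisimulation of these structures for all observers at once.

From this we obtain an abstraction theorem that strengthens the theorem of \cite{AM} in three ways.
\begin{enumerate}
\item The keys need only be pseudorandom. They may be expanded from short seeds or agreed over public channels, and the program may have polynomially many rounds.
\item The preserved formulas may nest knowledge, common knowledge and probabilistic belief, of agents and coalitions, at different times. For a coalition that disconnects the key sharing graph, the abstraction also reveals the exclusive-or of the messages in each component.
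\item The hypothesis is exact. For an arbitrary key distribution scheme we give a condition under which all these formulas are preserved in all programs. If it fails, then some program, using polynomially many independent key setups, fails to preserve even a formula $\neg K p$.
\end{enumerate}
Throughout, the number of agents is fixed and efficiency is non-uniform. As in \cite{AM}, the surrounding program may read the results of rounds, but not their keys or announcements. For finite initial structures, the theorem of \cite{AM} is recovered when nothing depends on the security parameter.

As an application, ordinary model checking of one finite abstract program determines what efficient agents know about any one of polynomially many independently initialized executions, even when all the keys come from a single setup. We also show that keys never help in implementing a knowledge condition by an efficient test.

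Section~\ref{sec:logic} defines the semantics and the notion of bisimulation. Section~\ref{sec:programs} describes the concrete programs and Section~\ref{sec:abs} their abstraction. The main result, Theorem~\ref{thm:main}, is proved in Section~\ref{sec:proof}. Section~\ref{sec:graphs} specializes it to key sharing graphs and short keys, and Section~\ref{sec:mc} gives the applications. Sections~\ref{sec:related} and~\ref{sec:concl} cover related work and remaining questions.

\section{Computational Knowledge and Bisimulations}\label{sec:logic}

Let $k\geq 1$ be the security parameter. A function is \emph{efficient} if it is computed by circuits of size polynomial in $k$. A randomized circuit also takes uniform random bits. A sequence is \emph{negligible} if it is $O(k^{-d})$ for every $d$. Two sequences of distributions are \emph{indistinguishable} if every efficient predicate accepts them with probabilities that differ negligibly. We use Hoeffding's inequality: the mean of $N$ independent samples of a $[0,1]$-valued variable deviates from its expectation by at least $\delta$ with probability at most $2\exp(-2N\delta^2)$.

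A \emph{system} $\Sys$ over a set $O$ of observers and a set $V$ of variables consists of
\begin{enumerate}
\item for each $k$, a finite set $\Omega_k$ of \emph{runs}, with a distribution $\Prb_k$ of full support and expectation $\Ex_k$;
\item for each $o\in O$, a \emph{view} $v_o$, which maps $\Omega_k$ to bit strings of one polynomially bounded length;
\item for each $p\in V$, an event $[p]$.
\end{enumerate}
Here an \emph{event} is any subset of the disjoint union $\Omega$ of the sets $\Omega_k$. Each $\Omega_k$ carries an \emph{ordinary} Kripke structure, in which $o$ relates runs with equal views.

An \emph{$o$-weight} is a function $D\circ v_o$ on $\Omega$, where $D$ is efficient and always outputs a binary fraction in $[0,1]$. An \emph{$o$-test} is an event $T$ whose indicator $1_T$ is an $o$-weight. Products of weights are weights, and the tests form a Boolean algebra.

We would like to relate two situations when no test separates them. On single runs this gives nothing new, because distinct views differ in some bit. We therefore describe a situation by the set of all events that hold in it, that is, by an ultrafilter, and exclude the very improbable situations. For an integer $d\geq1$, let $\I_d$ be the ideal of events $A$ with $\Prb_k[A]=O(k^{-d})$.

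\begin{definition}
A \emph{world of level $d$} is an ultrafilter on $\Omega$ containing no member of $\I_d$. The \emph{computational Kripke structure} $\widehat\Sys$ has the set $W$ of worlds of all levels. A variable $p$ is true at $x$ if $[p]\in x$, and $x\sim_o y$ if $x$ and $y$ contain the same $o$-tests.
\end{definition}

Our language is
\[
\phi ::= \top\mid p\mid\neg\phi\mid\textstyle\bigwedge\Phi\mid K_o\phi\mid B_o^q\phi ,
\]
where $\Phi$ is any set of formulas and $q\in[0,1]$. As usual, $x\models K_o\phi$ if $y\models\phi$ for all worlds $y\sim_o x$, and a formula is \emph{valid} if it holds at all worlds. Since $\sim_o$ is an equivalence relation, the S5 axioms hold. Common knowledge is the conjunction of all finite iterations of ``everyone knows''. The belief operator $B^q_o$ is defined below. Within one system we may use any event as a formula, true at the worlds that contain it.

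\begin{lemma}\label{lem:extend}
A nonempty family of events that is closed under finite intersections and disjoint from $\I_d$ is contained in a world of level $d$.
\end{lemma}
\begin{proof}
The sets $A\setminus I$, with $A$ in the family and $I\in\I_d$, are nonempty and closed under finite intersections. Take an ultrafilter containing them all. \qed
\end{proof}

The next result translates the semantics into cryptographic terms.

\begin{proposition}\label{prop:meaning}
Let $A$ be an event.
\begin{enumerate}
\item[(a)] $A$ is valid if and only if $\Prb_k[\Omega\setminus A]$ is negligible.
\item[(b)] $x\models K_oA$ if and only if, for every $d$, some $o$-test $T\in x$ satisfies $\Prb_k[T\setminus A]=O(k^{-d})$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:extend}, an event belongs to some world of level $d$ exactly when it is not in $\I_d$. This gives (a).

For (b), suppose the tests exist, and let $y\sim_o x$ have level $d$. The test $T$ for $d$ lies in $y$ and $T\setminus A$ does not, so $A\in y$. Conversely, suppose there is no such test for some $d$. Lemma~\ref{lem:extend} gives a world $y$ containing $T\setminus A$ for every $o$-test $T\in x$. Then $A\notin y$, and $y\sim_o x$ because tests are closed under complement. \qed
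\end{proof}

Intuitively, an observer knows $A$ when its view passes efficient tests for $A$ whose rate of false positives is below any prescribed inverse polynomial. The event $A$ itself need not be efficiently decidable.

We define belief through the bets that an observer can accept, in the manner of Walley \cite{walley}. A \emph{gamble} is a bounded function $g:\Omega\to\mathbb R$. It is \emph{$d$-safe} for $o$ at $x$ if there is an $o$-test $T\in x$ such that
\[
\Ex_k[g\,h\,1_T]\geq -O(k^{-d})\qquad\text{for every $o$-weight } h .
\]
The implied constant may depend on $h$. Thus there is no efficient way to select views within $T$ on which $g$ loses appreciably. The $d$-safe gambles include the nonnegative ones. They form a convex cone, as one sees by intersecting the witnessing tests. A \emph{posterior} of $o$ at $x$ is a linear functional $\nu$ on gambles with $\nu(1)=1$ that, for some $d$, is nonnegative on all $d$-safe gambles.

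We need two classical facts. The first is the M.~Riesz extension theorem. If a real vector space is the sum of a subspace $G_0$ and a convex cone $K$, then every linear functional on $G_0$ that is nonnegative on $G_0\cap K$ has a linear extension that is nonnegative on $K$. This applies to our cones whenever $G_0$ contains the constants. In particular posteriors exist: at a world of level $d$ no negative constant is $d$-safe (take $h=1$).

The second is the Riesz representation theorem. The ultrafilters on $\Omega$ form a compact Hausdorff space $\beta\Omega$, with basic clopen sets $\{y:A\in y\}$, and its continuous real functions correspond to the gambles. Hence a posterior is integration against a unique Radon probability measure on $\beta\Omega$, which we also call $\nu$. The gamble $-1_A$ is $d$-safe if $A\in\I_d$, or if $A$ is an $o$-test outside $x$. The corresponding clopen sets are therefore null, and by inner regularity so is their union. It follows that $\nu$ is concentrated on a compact subset of $W$, namely the worlds $y\sim_o x$ of level $d$.

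We put $x\models B^q_o\phi$ if every posterior of $o$ at $x$ gives the set of worlds satisfying $\phi$ inner measure at least $q$. The inner measure of a set is the supremum of the measures of its compact subsets.

Call a system \emph{constant} if every $\Omega_k$ is a copy of one finite structure $M$, with the same distribution, views and valuation. For such systems the new semantics is the usual one.

\begin{proposition}\label{prop:constant}
If $\Sys$ is constant, then $\widehat\Sys$ is a nonempty disjoint union of copies of $M$. At each world, the only posterior of an observer is the distribution of that copy conditioned on the observer's view.
\end{proposition}
\begin{proof}
Here $\Omega=\mathbb N\times M$, and $\I_d$ consists of the finite sets. So the worlds are the pairs $(\mathcal U,w)$, with $\mathcal U$ a nonprincipal ultrafilter on $\mathbb N$ and $w\in M$. The $o$-tests are the events whose sections are all unions of view classes. Hence $(\mathcal U,w)\sim_o(\mathcal U',w')$ exactly when $\mathcal U=\mathcal U'$ and $v_o(w)=v_o(w')$.

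Let $X$ be the view class of $w$, let $w'\in X$, and put $g=1_{\mathbb N\times\{w'\}}-\Prb[w'\mid X]$. For each $k$, weights are constant on $X$. The test $\mathbb N\times X$ therefore shows that $g$ and $-g$ are $d$-safe for all $d$. So $\nu(g)=0$ for every posterior $\nu$ at $(\mathcal U,w)$. This determines $\nu$, which is concentrated on $\{\mathcal U\}\times X$. \qed
\end{proof}

Now let $\Sys$ and $\Sys'$ be systems over the same $O$ and $V$. We use primes for the components of $\Sys'$. A \emph{projection} is a map $f:\Omega\to\Omega'$ that sends $\Omega_k$ to $\Omega'_k$, carries $\Prb_k$ to $\Prb'_k$, and satisfies $[p]=f^{-1}[p]'$ for all $p\in V$. It is necessarily onto. It induces the continuous map
\[
\hat f(x)=\{A\subseteq\Omega' : f^{-1}A\in x\}
\]
on ultrafilters. This map sends worlds of level $d$ to worlds of level $d$. It maps $W$ onto $W'$, by Lemma~\ref{lem:extend} applied to $\{f^{-1}A:A\in y'\}$ for $y'\in W'$. We say that $f$ \emph{induces a bisimulation} if the following hold for all $x\in W$ and $o\in O$.
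\begin{enumerate}
\item \textbf{Atoms:} $x$ and $\hat f(x)$ satisfy the same variables.
\item \textbf{Forth:} if $x\sim_o y$, then $\hat f(x)\sim_o\hat f(y)$.
\item \textbf{Back:} if $\hat f(x)\sim_o y'$, then $y'=\hat f(y)$ for some world $y\sim_o x$.
\item \textbf{Posteriors:} the posteriors of $o$ at $\hat f(x)$ are exactly the functionals $g\mapsto\nu(g\circ f)$, where $\nu$ is a posterior of $o$ at $x$.
\end{enumerate}

\begin{lemma}\label{lem:preserve}
If $f$ induces a bisimulation, then for every formula $\phi$ and world $x$ we have $x\models\phi$ if and only if $\hat f(x)\models\phi$. Hence $\widehat\Sys$ and $\widehat{\Sys'}$ have the same valid formulas.
\end{lemma}
\begin{proof}
Use induction on $\phi$. All cases but $B^q_o$ are standard. For that case, let $\nu$ be a posterior at $x$, concentrated on a compact set $X\subseteq W$. The functional $g\mapsto\nu(g\circ f)$ is represented by the image $\nu'$ of $\nu$ under $\hat f$. It suffices to show that each $Z'\subseteq W'$ has the same inner measure under $\nu'$ as $Z=W\cap\hat f^{-1}Z'$ has under $\nu$. If $Y\subseteq Z$ is compact, then $\hat f(Y)\subseteq Z'$ is compact and has measure at least $\nu(Y)$. If $Y'\subseteq Z'$ is compact, then $X\cap\hat f^{-1}Y'\subseteq Z$ is compact and has measure $\nu'(Y')$. \qed
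\end{proof}

\section{Dining Cryptographers-based Programs and their Semantics}\label{sec:programs}

Fix $\Agt=\{1,\dots,n\}$. We use the straight-line language of \cite{AM}. In one step, agents may assign Boolean expressions to new variables, toss fair coins, send values privately, and broadcast values. Each agent reads only what it has observed, and forgets nothing. A \emph{program} $P$ is a sequence
\[
P_k=Q_1;\,DC(m_1);\,Q_2;\,\dots;\,DC(m_R);\,Q_{R+1}
\]
of size polynomial in $k$. The $Q_r$ are sequences of steps as above, and $DC(m_r)$ is a round of the Dining Cryptographers protocol, which we count as one step. All these parts, and $R$, may depend on $k$. The program starts from an \emph{initial system} $\Init$ with observers $\Agt$, and each agent may read the bits of its initial view.

We allow any method of producing the keys.

\begin{definition}
A \emph{key scheme} $\Gamma$ with pad length $\ell=\ell(k)\geq1$ is a probabilistic polynomial-time algorithm. On input $1^k$ it gives each agent $i$ a string $s_i$, which includes a \emph{pad} $z_i\in\{0,1\}^\ell$. The pads always satisfy $\bigoplus_{i\in\Agt}z_i=0$.
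\end{definition}

The string $s_i$ records everything that $i$ sees during the setup. For a \emph{coalition}, that is, a nonempty set $C\subseteq\Agt$, write $s_C=(s_i)_{i\in C}$. Write $z=(z_i)_{i\in\Agt}$.

Before $P_k$ starts, $\Gamma$ is run in $\lceil R/\ell\rceil$ independent \emph{sessions}, and each agent concatenates its pads. Thus one session suffices if the pads are long enough. In round $r$, agent $i$ evaluates its message $i.m_r$, adds the $r$th bit of its pad modulo~2, and announces the sum. Every agent records the exclusive-or of the announcements as the \emph{round result}. The $Q_r$ and $m_r$ may read round results, but not the $s_i$ or the announcements.

Fix a set $\mathcal C$ of coalitions. The observers are the pairs $o=(C,t)$, where $C\in\mathcal C$ and $t=(t_k)$ selects a number of steps of each $P_k$. The \emph{context view} of $o$ consists of the initial views of the members of $C$, together with the round results and the variables of the $Q_r$ that they observe in the first $t_k$ steps.

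A run of the \emph{concrete system} $\Init[P]$ is a pair $(a,\rho)$. Here $a$ consists of an initial run and the coins tossed in the $Q_r$, and $\rho$ consists of the coins of $\Gamma$, which are independent of $a$. The view of $(C,t)$ consists of its context view, the strings $s_C$ of all sessions, and the announcements made so far.

\section{An Abstraction of the Protocol}\label{sec:abs}

In the abstract program $P^a$ there are no keys. In each round a trusted third party receives the messages and publishes their exclusive-or.

Some coalitions learn more than this in the concrete program, and we allow for that. A partition $\mathcal H$ of $\Agt\setminus C$ is \emph{admissible} for $C$ if, for each block $H\in\mathcal H$, the string $\bigoplus_{i\in H}z_i$ is an efficient function of $s_C$. The \emph{trivial} partition, which has at most one block, is always admissible. Fix an admissible partition $\mathcal H_C$ for every $C\in\mathcal C$.

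The runs of the \emph{abstract system} $\Init[P^a]$ are the components $a$ above. The view of $(C,t)$ consists of its context view and the \emph{block sums} $\bigoplus_{i\in H}i.m_r$, for all $H\in\mathcal H_C$ and all rounds $r$ completed so far. For the trivial partition, the block sums are efficiently computable from the context view. In that case we have just the trusted third party of \cite{AM}.

Since the pads cancel, induction on the steps shows that the messages, the round results and the variables of the $Q_r$ have the same values in $(a,\rho)$ as in $a$. Put $f(a,\rho)=a$. We let $V$ contain a variable for every event $A$ of the abstract system, interpreted in the concrete system as $f^{-1}A$. This covers the initial variables, the round results and the variables of the $Q_r$. The map $f$ is then a projection.

It remains to state the condition on the keys. Given $C$, let $U_k$ be the group of tuples $u\in(\{0,1\}^\ell)^{\Agt}$ such that
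\[
u_i=0\ \text{ for } i\in C,\qquad \bigoplus_{i\in H}u_i=0\ \text{ for } H\in\mathcal H_C .
\]

\begin{definition}
$\Gamma$ \emph{masks} $(C,\mathcal H_C)$ if $(s_C,z)$ and $(s_C,z\oplus u)$ are indistinguishable, where $u$ is uniform in $U_k$ and independent of the session.
\end{definition}

Intuitively, the pads of the other agents look random to $C$, apart from their sums over the blocks.

\section{Proof of Abstraction}\label{sec:proof}

We first prove a result about arbitrary systems. A projection $f$ from $\Sys$ to $\Sys'$ is \emph{simulable} if the following hold for every observer $o$.
\begin{enumerate}
\item[(S1)] $v'_o\circ f$ is an efficient function of $v_o$.
\item[(S2)] There is an efficient randomized $\Sim$ such that, for every efficient $[0,1]$-valued $D$, the following is negligible:
\[
\max_{a\in\Omega'_k}\ \bigl|\,\Ex_k[D(v_o)\mid f=a]-\Ex[D(\Sim(v'_o(a)))]\,\bigr| .
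\]
\end{enumerate}
The simulators for different observers need not be related. By (S1), composition with $f$ turns $o$-weights of $\Sys'$ into $o$-weights of $\Sys$. For a weight $h$ of $\Sys$ write $\bar h(a)=\Ex_k[h\mid f=a]$, and for a test $T$ write $\bar T$ for $\overline{1_T}$.

The first lemma uses Adleman's method of fixing random coins \cite{adleman}.

\begin{lemma}\label{lem:estimate}
Let $f$ be simulable, let $h$ be an $o$-weight of $\Sys$, and let $d\geq1$. There is an $o$-weight $h'$ of $\Sys'$ such that $|h'-\bar h|\leq k^{-d}$ on all of $\Omega'_k$, for all large $k$.
\end{lemma}
\begin{proof}
Write $h=D\circ v_o$, and let $\lambda$ be the length of $v'_o$ on $\Omega'_k$. Let $N$ be the least power of two with $N\geq 2(\lambda+2)k^{2d}$. Choose $N$ independent coin sequences for $\Sim$. For a fixed string $v$, the mean of the resulting values of $D(\Sim(v))$ misses its expectation by $k^{-d}/2$ or more with probability at most $2\exp(-\lambda-2)<2^{-\lambda}$. So one choice of sequences works for all $2^\lambda$ strings. Build that choice into a circuit that computes the mean, and let $h'$ be the resulting weight. For large $k$, the error in (S2) is at most $k^{-d}/2$ as well. \qed
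\end{proof}

The next lemma is the reason for giving worlds a level. A test passed at a concrete world $x$ is passed with inverse polynomial probability above \emph{every} run in some abstract test that holds at $\hat f(x)$.

\begin{lemma}\label{lem:lower}
Let $f$ be simulable, let $x\in W$ have level $c$, and let $T\in x$ be an $o$-test. There is an $o$-test $L\in\hat f(x)$ such that $\bar T\geq k^{-c}$ on $L\cap\Omega'_k$ for all $k$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:estimate}, take $h'$ with $|h'-\bar T|\leq k^{-c}$ for $k\geq k_0$. Let $L$ consist of the runs $a\in\Omega'_k$ with $k\geq k_0$ and $h'(a)\geq2k^{-c}$. This is an $o$-test on which $\bar T\geq k^{-c}$. For $k\geq k_0$ we have $\bar T\leq3k^{-c}$ outside $L$, so $T\setminus f^{-1}L\in\I_c$. This event is not in $x$, whereas $T$ is. Hence $f^{-1}L\in x$. \qed
\end{proof}

\begin{theorem}\label{thm:general}
Every simulable projection induces a bisimulation.
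\end{theorem}
\begin{proof}
Fix an observer $o$ and a world $x$ of level $c$, and write $x'=\hat f(x)$. All tests and weights below belong to $o$.

\emph{Atoms:} This follows from $[p]=f^{-1}[p]'$.

\emph{Forth:} Let $x\sim_o y$, and let $L$ be a test of $\Sys'$. By (S1), $f^{-1}L$ is a test of $\Sys$. So $L\in\hat f(x)$ if and only if $L\in\hat f(y)$.

\emph{Back:} Let $y'\sim_o x'$ have level $d$. Consider the family
\[
\mathcal F=\{T\cap f^{-1}A : T\in x\text{ is a test},\ A\in y'\},
\]
which is closed under finite intersections. Given $T$ and $A$, take $L$ from Lemma~\ref{lem:lower}. Then
\[
\Prb_k[T\cap f^{-1}A]=\Ex'_k[\bar T\,1_A]\geq k^{-c}\,\Prb'_k[L\cap A].
\]
Since $L$ is a test in $x'$, it lies in $y'$. Thus $L\cap A\in y'$, and $\Prb'_k[L\cap A]$ is not $O(k^{-d})$. It follows that $\mathcal F$ is disjoint from $\I_{c+d}$. The exponent $c+d$ does not depend on $T$ or $A$, so Lemma~\ref{lem:extend} gives a world $y\supseteq\mathcal F$. Taking $A=\Omega'$ shows that $y\sim_o x$. Taking $T=\Omega$ shows that $\hat f(y)=y'$.

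\emph{Posteriors:} We prove two claims about a gamble $g$ on $\Omega'$.
\begin{enumerate}
\item[(i)] If $g$ is $d$-safe at $x'$, then $g\circ f$ is $d$-safe at $x$.
\item[(ii)] If $g\circ f$ is $(c+d)$-safe at $x$, then $g$ is $d$-safe at $x'$.
\end{enumerate}

For (i), let the test $L\in x'$ witness safety. Then $f^{-1}L$ is a test in $x$. For a weight $h$ of $\Sys$, take $h'$ from Lemma~\ref{lem:estimate}. As $g$ is bounded,
\[
\Ex_k[(g\circ f)\,h\,1_{f^{-1}L}]=\Ex'_k[g\,\bar h\,1_L]=\Ex'_k[g\,h'\,1_L]+O(k^{-d})\geq-O(k^{-d}).
\]

For (ii), put $e=c+d$, let the test $T\in x$ witness safety, and take $L$ from Lemma~\ref{lem:lower}. We reweight $T$ so that it has nearly the same mass above every run of $L$. Take a weight $h'$ within $k^{-e}$ of $\bar T$ for large $k$, and put $\theta=\max(h',k^{-c})$. On $L$ we have $\bar T\geq k^{-c}$, and hence $|\theta-\bar T|\leq k^{-e}$. The ratio $k^{-c}/\theta$ lies in $(0,1]$. Rounding it down gives a weight $r$ of $\Sys'$ within $k^{-e}$ of it. On $L$, for large $k$,
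\[
|r\bar T-k^{-c}|\leq\Bigl|r-\frac{k^{-c}}{\theta}\Bigr|\,\bar T+\frac{k^{-c}}{\theta}\,|\bar T-\theta|\leq2k^{-e}.
\]
Now let $h_0$ be any weight of $\Sys'$. By (S1), $h=(h_0\,r\,1_L)\circ f$ is a weight of $\Sys$. Therefore
\begin{align*}
-O(k^{-e})\leq\Ex_k[(g\circ f)\,h\,1_T]&=\Ex'_k[g\,h_0\,1_L\,r\bar T]\\
&=k^{-c}\,\Ex'_k[g\,h_0\,1_L]+O(k^{-e}).
\end{align*}
Multiplying by $k^c$ gives $\Ex'_k[g\,h_0\,1_L]\geq-O(k^{-d})$, which proves (ii).

By (i), if $\nu$ is a posterior at $x$, then $g\mapsto\nu(g\circ f)$ is a posterior at $x'$. Conversely, let $\nu'$ be a posterior at $x'$ that is nonnegative on the $d$-safe gambles. Since $f$ is onto, $g\circ f\mapsto\nu'(g)$ is a well-defined linear functional on a subspace that contains the constants. By (ii), it is nonnegative on the members of this subspace that are $(c+d)$-safe at $x$. The M.~Riesz theorem extends it to a posterior at $x$. \qed
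\end{proof}

We return to the projection $f$ of Section~\ref{sec:abs}. The next lemma is the usual simulation argument for one-time pads.

\begin{lemma}\label{lem:sim}
If $\Gamma$ masks $(C,\mathcal H_C)$ for every $C\in\mathcal C$, then $f$ is simulable for every $\Init$ and $P$.
\end{lemma}
\begin{proof}
Fix $o=(C,t)$. In each round, the block sum for $H$ is the exclusive-or of the announcements and pad bits of the members of $H$. Admissibility therefore gives (S1).

For (S2), let $N$ be the number of sessions, and let $\mathbf s_C$ and $\mathbf z$ collect their outputs. Given an abstract run $a$, arrange its messages in an array $\mathbf m$ of the same shape as $\mathbf z$, with zeros in the positions not used by time $t_k$. Define $\mathbf m^*$ to agree with $\mathbf m$ on $C$, to assign each block sum to the least member of its block, and to be zero elsewhere. Then $\mathbf m^*$ is an efficient function of the abstract view, and $\mathbf m\oplus\mathbf m^*\in U_k^N$.

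The simulator runs $N$ sessions of its own and samples a uniform $\mathbf u\in U_k^N$. It outputs the context view, $\mathbf s_C$, and the used positions of $\mathbf m^*\oplus\mathbf z\oplus\mathbf u$. Since $\mathbf u$ is uniform in a group containing $\mathbf m\oplus\mathbf m^*$, the distribution is unchanged if we use $\mathbf m\oplus\mathbf z\oplus\mathbf u$ instead. The concrete view, conditioned on $a$, is obtained in the same way from $\mathbf m\oplus\mathbf z$.

Suppose (S2) fails for $D$. For each $k$, choose a run $a$ attaining the maximum, and build its context view and its array $\mathbf m$ into the circuit. Accept with the probability output by $D$. This distinguishes $N$ independent copies of $(s_C,z)$ from $N$ independent copies of $(s_C,z\oplus u)$ with non-negligible advantage. Change the copies one at a time. Some change accounts for a $1/N$ fraction of the advantage. Fixing the other copies and the coins by averaging gives an efficient predicate that contradicts masking. \qed
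\end{proof}

In the other direction, repetition turns any failure of masking into knowledge.

\begin{lemma}\label{lem:converse}
If $\Gamma$ does not mask $(C,\mathcal H_C)$, then there are $\Init$, $P$, an observer $o=(C,t)$ and an initial variable $p$ such that $\neg K_op$ is valid in $\widehat{\Init[P^a]}$ but not in $\widehat{\Init[P]}$.
\end{lemma}
\begin{proof}
Some efficient predicate $D$ has advantage at least $k^{-c}$ for all $k$ in an infinite set $J$, where $c$ is a positive integer. By averaging, for each $k\in J$ there is a fixed $u^k\in U_k$ such that
\[
\alpha_0=\Prb[D(s_C,z)=1]\quad\text{and}\quad\alpha_1=\Prb[D(s_C,z\oplus u^k)=1]
\]
differ by at least $k^{-c}$. For $k\notin J$ put $u^k=0$.

The initial system consists of a fair bit $p$, seen by exactly the agents outside $C$. The program has $N\ell$ rounds, where $N=k^{2c+1}$. In each of the $N$ sessions, an agent $i\notin C$ sends the bits of $u^k_i$ if $p=1$, and zeros otherwise. Members of $C$ send zeros. Let $t$ be the final time.

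All round results and block sums are zero, so the abstract view of $o$ is constant on each $\Omega'_k$. An abstract test $T$ that belongs to a world is infinite, and so contains $\Omega'_k$ for infinitely many $k$. For those $k$ we have $\Prb'_k[T\setminus[p]']=1/2$. By Proposition~\ref{prop:meaning}(b), $\neg K_op$ is valid in the abstract structure.

In the concrete system, $o$ can apply $D$ to $s_C$ and the announcements of each session. Given $p$, the $N$ outcomes are independent and have mean $\alpha_p$. Let $T$ be the test that $k\in J$ and that the average of the outcomes is within $k^{-c}/3$ of $\alpha_1$. For $k\in J$, Hoeffding's inequality shows that $T$ and $[p]$ disagree with probability at most $2\exp(-2k/9)$. So $T\setminus[p]$ has negligible probability, and $T\notin\I_1$. Some world contains $T$, and $K_op$ holds there by Proposition~\ref{prop:meaning}(b). \qed
\end{proof}

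Together these results give the main theorem.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a key scheme, and let $\mathcal C$ be a set of coalitions with admissible partitions $\mathcal H_C$. Let $\Init$ range over initial systems, and $P$ over the polynomial-size programs of Section~\ref{sec:programs}. The following are equivalent.
\begin{enumerate}
\item $\Gamma$ masks $(C,\mathcal H_C)$ for every $C\in\mathcal C$.
\item For all $\Init$ and $P$, the projection $f$ induces a bisimulation from $\widehat{\Init[P]}$ onto $\widehat{\Init[P^a]}$.
\item For all $\Init$ and $P$, these two structures have the same valid formulas.
\item For all $\Init$ and $P$, every formula $\neg K_op$ that is valid in $\widehat{\Init[P^a]}$ is valid in $\widehat{\Init[P]}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:sim} and Theorem~\ref{thm:general} show that 1 implies 2. Lemma~\ref{lem:preserve} shows that 2 implies 3, and 4 is a special case of 3. By Lemma~\ref{lem:converse}, 4 implies~1. \qed
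\end{proof}

When these conditions hold we call the abstraction \emph{sound}. When all the partitions are trivial, we say that \emph{the trusted third party is sound} for $\mathcal C$.

\begin{remark}
Theorem~\ref{thm:general} applies to other primitives too. Suppose a polynomial-time protocol always computes a deterministic function correctly. Suppose also that it is private for each $C\in\mathcal C$ in the semi-honest sense \cite[Chapter 7]{goldreich}: the view of $C$ can be efficiently simulated from its inputs and outputs, with distinguishing advantage negligible uniformly in the inputs. Let a program call this protocol with fresh coins and read only its outputs. Then (S1) is immediate. An abstract run fixes the inputs of all calls, so replacing their views by simulated views one at a time proves (S2). Hence replacing these calls by a trusted third party also induces a bisimulation.
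\end{remark}

\section{Key Sharing Graphs and Short Keys}\label{sec:graphs}

An \emph{edge source} is a probabilistic polynomial-time algorithm that produces a public transcript $\tau$ and two private strings, both of which include a key $\kappa\in\{0,1\}^\ell$. It is \emph{pseudorandom} if $(\tau,\kappa)$ is indistinguishable from $\tau$ paired with an independent uniform string. Examples are a shared fair coin, a shared seed expanded by a pseudorandom generator, and an error-free key agreement protocol that is secure against eavesdroppers.

A graph $G$ on $\Agt$ and an edge source define a key scheme. The source is run independently on each edge $e$. Everyone sees $\tau_e$, each endpoint receives its private string, and $z_i=\bigoplus_{e\ni i}\kappa_e$. Write $G-C$ for the graph with the vertices of $C$ removed. The role of its components goes back to Chaum \cite{chaum}.

\begin{corollary}\label{cor:graph}
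For this key scheme the following hold.
\begin{enumerate}
\item[(a)] If the source is pseudorandom, the abstraction is sound for all coalitions simultaneously, with $\mathcal H_C$ the partition into components of $G-C$.
\item[(b)] If the source is pseudorandom, the trusted third party is sound for $\mathcal C$ if and only if $G-C$ has at most one component for every $C\in\mathcal C$.
\item[(c)] If $G$ is a ring with $n\geq3$, the trusted third party is sound for individual agents if and only if the source is pseudorandom.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) In the sum of the pads over a component, the keys of internal edges cancel, and the remaining keys are held by $C$. So the partition is admissible.

The pair $(s_C,z)$ depends on an edge $e$ of $G-C$ only through $(\tau_e,\kappa_e)$. Replacing the keys of these edges, one at a time, by independent uniform strings therefore changes it indistinguishably. The same holds for $(s_C,z\oplus u)$. These keys contribute to $z$ through a linear map into $U_k$. The map is onto: placing one string on every edge of a path contributes that string at just the two ends, and such tuples generate $U_k$. After the replacement, then, $z$ has an independent summand that is uniform in $U_k$. Adding $u$ leaves the distribution unchanged, which proves masking.

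(b) Sufficiency follows from (a). Suppose $G-C$ has several components, and let $H$ be one of them. Then $\bigoplus_{i\in H}z_i$ can be checked against $s_C$. For the trivial partition, adding $u$ changes this sum with probability $1-2^{-\ell}$. So masking fails.

(c) Sufficiency follows from (b). Conversely, number the agents around the ring and take $C=\{1\}$. From $(s_1,z)$ one computes $(\tau_{23},\,z_2\oplus\kappa_{12})=(\tau_{23},\kappa_{23})$. The same computation on $(s_1,z\oplus u)$ gives $(\tau_{23},\kappa_{23}\oplus u_2)$, and $u_2$ is uniform. So masking implies that the source is pseudorandom. \qed
\end{proof}

To recover the theorem of \cite{AM}, take a fair coin as the source, a fixed program, and a finite initial structure $M$ with any distribution of full support. Let an agent's initial view record its equivalence class and its observable variables. Both systems are then constant. Corollary~\ref{cor:graph}(b) and Proposition~\ref{prop:constant} give an ordinary bisimulation between $M[P]$ and $M[P^a]$. The further replacement of $M$ by a bisimilar initial structure involves no keys, and is \cite[Lemma 5]{AM}.

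The hypothesis that each $G-\{i\}$ is connected is tacit in \cite{AM}. It cannot be dropped: on a path with three vertices, the middle agent can read both other messages.

We can also say exactly when pads may be longer than the randomness that generates them. We use the theorem of H{\aa}stad, Impagliazzo, Levin and Luby \cite{HILL} in its non-uniform form: pseudorandom generators, of any polynomial stretch, exist if and only if one-way functions exist. Call a three-agent key scheme \emph{short} if it tosses $3k$ coins and has $\ell(k)>3k$.

\begin{corollary}\label{cor:owf}
\begin{enumerate}
\item[(a)] There is a short scheme for which the trusted third party is sound for individual agents if and only if there are one-way functions secure against polynomial-size circuits.
\item[(b)] For every short scheme there are $\Init$ and $P$ such that, in the ordinary structures for each $k$, the formula $K_1p$ is false at the end of all abstract runs and true at the end of concrete runs of total probability at least $1/4$.
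\end{enumerate}
\end{corollary}
\begin{proof}
(a) Given a one-way function, use a triangle, and expand a $k$-bit seed on each edge to $3k+1$ bits. Corollary~\ref{cor:graph} applies. Conversely, masking for $C=\{1\}$ makes $z_2$ indistinguishable from the uniform string $z_2\oplus u_2$. So the map from the $3k$ coins to $z_2$ is a pseudorandom generator. Other input lengths are handled by copying up to two bits to the output.

(b) Agents 2 and 3 initially share a fair bit $p$ and a uniform $w\in\{0,1\}^\ell$. Both send $w$ if $p=1$, and zeros otherwise. Agent 1 initially sees nothing and sends zeros. All round results are zero, so in the abstract program agent 1 never knows $p$. In the concrete program, $z_2$ has at most $2^{3k}\leq2^{\ell-1}$ possible values. When $p=1$, the announcements of agent 2 are uniform, so with probability at least $1/2$ they are not among these values. Agent 1 then knows $p$. \qed
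\end{proof}

Part (b) shows that the ordinary semantics cannot support an abstraction theorem for short keys.

\section{Model Checking and Knowledge-based Programs}\label{sec:mc}

The computational structures are infinite, but in the following situation a model checker never has to represent them.

Let $M$ be a finite initial structure with a distribution of full support, and let $P$ be a fixed program. Let $N(k)$ be polynomially bounded. Consider the concrete system $\Sys$ that runs $N(k)$ copies of $P$ in succession, on disjoint variables and from independent copies of $M$. The pads come from $\Gamma$, and one session may serve all the copies.

Choose any sequence $j$ with $1\leq j(k)\leq N(k)$. For a formula $\phi$ about $M[P^a]$, let $\phi^j$ be the result of reading its variables and times in copy $j(k)$. The final time of $P$ may also be read as any later time.

\begin{corollary}\label{cor:mc}
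If $\Gamma$ masks $(C,\mathcal H_C)$ for every $C\in\mathcal C$, then $\phi^j$ is valid in $\widehat\Sys$ if and only if $\phi$ is valid, in the ordinary sense, in the finite structure $M[P^a]$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} we may pass to the abstract system, whose runs are tuples of $N(k)$ independent runs of $M[P^a]$. Keep only the variables and observers used for copy $j(k)$, and project onto that coordinate. The target is the constant system of $M[P^a]$.

An observer's view consists of its view of copy $j(k)$ and its views of the other copies, so (S1) holds. The latter views are independent of each other and of copy $j(k)$. Their distributions come from a fixed finite list, so each can be sampled efficiently to within statistical distance $2^{-k}$. This gives (S2). Now apply Theorem~\ref{thm:general}, Lemma~\ref{lem:preserve} and Proposition~\ref{prop:constant}. \qed
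\end{proof}

For example, let $P$ be the two-phase anonymous broadcast protocol studied in \cite{AM}, on a ring with one pseudorandomly expanded seed per edge. Any specification verified in its finite abstract model holds, in the computational sense, of each execution in such a sequence. This applies both to nested knowledge of delivery and to the ignorance required for anonymity.

Implementing a knowledge-based program \cite{FHMV} requires finding local tests that are equivalent to its knowledge conditions. It is observed in \cite{AM} that, with perfect keys, these tests need not mention the keys. The same is true of efficient tests and pseudorandom keys.

\begin{corollary}\label{cor:kbp}
Let $f$ be a simulable projection from $\Sys$ to $\Sys'$, let $\phi$ be a formula, and let $T$ be an $o$-test of $\Sys$. Then $T\Leftrightarrow\phi$ is valid in $\widehat\Sys$ if and only if there is an $o$-test $L$ of $\Sys'$ such that $L\Leftrightarrow\phi$ is valid in $\widehat{\Sys'}$ and $T$ differs from $f^{-1}L$ with negligible probability.
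\end{corollary}
\begin{proof}
If $L$ exists, apply Lemma~\ref{lem:preserve} and Proposition~\ref{prop:meaning}(a).

Conversely, suppose $T\Leftrightarrow\phi$ is valid. Take a weight $h'$ within $1/k$ of $\bar T$ for large $k$, and put $L=\{h'\geq1/2\}$. Let $y'$ be a world of level $d$ containing $L$. For every $A\in y'$ and all large $k$,
\[
\Prb_k[T\cap f^{-1}A]\geq\tfrac13\,\Prb'_k[L\cap A].
\]
So Lemma~\ref{lem:extend} gives a world $y$ containing $T$ with $\hat f(y)=y'$. Then $y\models\phi$, and hence $y'\models\phi$. The same argument with the complements of $T$ and $L$ shows that $\phi$ fails at the worlds not containing $L$. Thus $L\Leftrightarrow\phi$ is valid. By Lemma~\ref{lem:preserve}, $f^{-1}L\Leftrightarrow T$ is valid in $\widehat\Sys$, and Proposition~\ref{prop:meaning}(a) completes the proof. \qed
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Al-Bataineh and van der Meyden \cite{AM}, from which we take the programming language, the trusted third party, and the map that forgets the keys. They note that probability could be added to their result, as van der Meyden and Wilke \cite{MW} did for secure channels. Van der Meyden \cite{meyden} later gave a general reduction for epistemic model checking, based on conditional independence. These results are information-theoretic. Condition (S2) may be seen as a computational form of conditional independence. Backes, Maffei and Mohammadi \cite{BMM} give a computationally sound abstraction of multi-party computation in a process calculus, but do not treat nested knowledge.

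Computational notions of knowledge were developed by Fischer and Zuck \cite{FZ}, Moses \cite{moses}, and Halpern, Moses and Tuttle \cite{HMT}. Halpern, Pass and Raman \cite{HPR} characterize zero knowledge in epistemic terms. The reading of knowledge as an efficient test with small error, which appears in Proposition~\ref{prop:meaning}, comes from this tradition. Pucella \cite{pucella} expresses semantic security through an indistinguishability relation for a single adversary. Cohen and Dam \cite{CD} and Halpern, van der Meyden and Pucella \cite{HMP} support nested knowledge, and model the limits on decryption through symbolic terms and their interpretations. We know of no earlier theorem that derives the preservation of arbitrarily nested knowledge from computational simulation.

The ingredients of our construction have precedents. Ultrafilters as worlds are standard in modal logic, as is the lifting of bounded morphisms to ultrafilter extensions \cite{BRV}. Here, however, $f$ need not be a bounded morphism of the ordinary structures, by Corollary~\ref{cor:owf}(b). It becomes one through the restriction to efficient tests and to worlds with a level. Kraj\'{\i}\v{c}ek \cite{krajicek} builds models from efficiently computable random variables, and Bana and Comon-Lundh \cite{BC} evaluate formulas on non-negligible sets of executions. The use of cones of gambles follows Walley \cite{walley}. The graph argument is Chaum's, and the hybrid and repetition arguments are standard \cite{goldreich}.

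\section{Conclusion}\label{sec:concl}

We have extended the trusted third party abstraction of Dining Cryptographers-based programs from perfect keys to pseudorandom ones, and have identified exactly the key schemes for which it is sound in all programs. For these schemes it preserves nested knowledge and belief of polynomial-size observers, and the results of finite model checking transfer to long executions with short keys.

The results are asymptotic and give no bound at a fixed key length. Formulas do not grow with the security parameter, so common knowledge means knowledge to every fixed depth. Agents may pool their observations, but do not deviate from the program. It would be interesting to extend the theorem to disruption, and to protocols that detect it by opening keys.

\begin{thebibliography}{99}

\bibitem{adleman} L. Adleman. Two theorems on random polynomial time. In \emph{Proc. FOCS}, 1978.

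\bibitem{AM} O. I. Al-Bataineh and R. van der Meyden. Abstraction for epistemic model checking of Dining Cryptographers-based protocols. arXiv:1010.2287, 2010.

\bibitem{BMM} M. Backes, M. Maffei and E. Mohammadi. Computationally sound abstraction and verification of secure multi-party computations. In \emph{Proc. FSTTCS}, 2010.

\bibitem{BC} G. Bana and H. Comon-Lundh. Towards unconditional soundness: computationally complete symbolic attacker. In \emph{Proc. POST}, 2012.

\bibitem{BRV} P. Blackburn, M. de Rijke and Y. Venema. \emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{chaum} D. Chaum. The dining cryptographers problem: unconditional sender and recipient untraceability. \emph{Journal of Cryptology}, 1:65--75, 1988.

\bibitem{CD} M. Cohen and M. Dam. A complete axiomatization of knowledge and cryptography. In \emph{Proc. LICS}, 2007.

\bibitem{FHMV} R. Fagin, J. Y. Halpern, Y. Moses and M. Y. Vardi. \emph{Reasoning about Knowledge}. MIT Press, 1995.

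\bibitem{FZ} M. J. Fischer and L. D. Zuck. Relative knowledge and belief. Technical Report YALEU/DCS/TR-589, Yale University, 1987.

\bibitem{goldreich} O. Goldreich. \emph{Foundations of Cryptography}, volumes I and II. Cambridge University Press, 2001 and 2004.

\bibitem{HMP} J. Y. Halpern, R. van der Meyden and R. Pucella. An epistemic foundation for authentication logics. In \emph{Proc. TARK}, 2017. arXiv:1707.08750.

\bibitem{HMT} J. Y. Halpern, Y. Moses and M. R. Tuttle. A knowledge-based analysis of zero knowledge. In \emph{Proc. STOC}, 1988.

\bibitem{HPR} J. Y. Halpern, R. Pass and V. Raman. An epistemic characterization of zero knowledge. In \emph{Proc. TARK}, 2009.

\bibitem{HILL} J. H{\aa}stad, R. Impagliazzo, L. A. Levin and M. Luby. A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 28:1364--1396, 1999.

\bibitem{krajicek} J. Kraj\'{\i}\v{c}ek. \emph{Forcing with Random Variables and Proof Complexity}. Cambridge University Press, 2011.

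\bibitem{meyden} R. van der Meyden. Optimizing epistemic model checking using conditional independence. arXiv:1610.03935, 2016.

\bibitem{MW} R. van der Meyden and T. Wilke. Preservation of epistemic properties in security protocol implementations. In \emph{Proc. TARK}, 2007.

\bibitem{moses} Y. Moses. Resource-bounded knowledge. In \emph{Proc. TARK}, 1988.

\bibitem{pucella} R. Pucella. Logic Column 10: Specifying confidentiality. arXiv:cs/0411032, 2004.

\bibitem{walley} P. Walley. \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall, 1991.

\end{thebibliography}

\end{document}
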